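# On Local Representation Complexity for Low-Rank MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for low-rank Markov decision processes (MDPs) pay for the complexity of the representation class on the whole state space. We show that it suffices to pay for it on the state-action pairs that the optimal policy visits. Our algorithm, GATED-VI, competes with every policy at the regression rate given by the entropy of the class on that policy's own samples, up to logarithmic factors and a polynomial in the rank, the horizon and the number of actions. It does not know this rate, and the class may be unlearnable everywhere else. Consequently, constant regret requires no representation class at all, and Lipschitz features are learned at a rate set by the dimension of the optimal policy's states. The rate is tight for every convex class. In contrast, a representation that is merely accurate on average under the optimal policy does not prevent exponential sample complexity.

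## 1 INTRODUCTION

In a low-rank MDP, transitions factor through unknown features. The learner receives a class $\Phi$ containing them, and its sample complexity scales with $\log|\Phi|$ or a uniform covering number [Agarwal et al., 2020a, Uehara et al., 2022]. A class rich enough to describe the entire environment is therefore expensive, even if good behavior stays in a small and simple part of it.

Sturm and Tschiatschek [2025] began an instance-dependent theory of this model. Their conditions for constant regret center on the occupancy of the optimal policy: its smallest probability $d^\star_{\min}$, the span of its features (the UniSOFT condition), and the accuracy of a representation under it. However, their cost of learning the representation is still global, and their classes must be finite. This suggests the following question.

*Can the cost of representation learning be confined to the states of the optimal policy?*

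The learner does not know these states. While looking for them, it enters regions in which the class cannot be learned, and a state from such a region looks just as unfamiliar as a valuable new state. Nevertheless, the answer is yes. Our contributions are as follows:

- We give an algorithm whose suboptimality against any policy $\pi$ is controlled by the entropy of the class on a sample from $\pi$ alone (Theorem 4.1). The class is otherwise arbitrary.
- We show that every distribution has a learnable part that can be recognized from unlabeled data and nearly contains each of its simple sub-populations (Lemma 4.1). This is our main tool.
- We obtain constant regret without UniSOFT features and without any class (Theorem 4.2), and rates that depend on the dimension of the optimal states (Lemma 5.1).
- We prove a matching lower bound for every convex class (Theorem 5.1). We also show that accuracy on average under the optimal policy cannot replace our complexity measure (Theorem 5.2).

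## 2 RELATED WORK

**Low-Rank MDPs** Polynomial sample complexity is known with a model class [Agarwal et al., 2020a, Uehara et al., 2022] and with a feature class only [Mhammedi et al., 2023, Modi et al., 2024]. Near-optimal bounds with a likelihood oracle appeared recently [arXiv:2612.28975]. To our knowledge, all such bounds measure the class globally. With only a policy class, exponential lower bounds apply [Sekhari et al., 2021, Krishnamurthy et al., 2025].

**Instance-Dependent Guarantees** Constant regret was obtained for known features by Papini et al. [2021] and Zhang et al. [2024], and for unknown features by Sturm and Tschiatschek [2025]. The disagreement-based bounds of Foster et al. [2021] depend on the instance but keep the logarithm of the class size. Tabular methods can adapt to the set of reachable states [Lim and Auer, 2012, Chen et al., 2024], and metric methods to a zooming dimension [Cao and Krishnamurthy, 2020]. Both quantities count states that the optimal policy never visits. Pessimistic offline methods localize the *coverage* requirement to one policy [Jin et al., 2021, Xie et al., 2021], and PC-PG localizes a transfer error [Agarwal et al., 2020b]. We localize the complexity of the class, in the online setting.

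**Statistical Learning** Our rate solves the usual entropy equation for regression [Yang and Barron, 1999, Rakhlin et al., 2017]. Our gates are related to prediction with abstention [El-Yaniv and Wiener, 2010] and to leave-one-out prediction [Haussler et al., 1994]. The use of the logarithmic loss for multiplicative accuracy follows Foster and Krishnamurthy [2021].

## 3 PRELIMINARIES

**Notation** Let $[n]=\{1,\dots,n\}$. For a measure $x$ and a function $f$, write $x[f]=\sum_z x(z)f(z)$. The pointwise minimum of two measures is $x\wedge y$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithms.

We consider an episodic MDP with horizon $H\ge2$, a countable and possibly infinite state space $\mathcal S$, and an action set $\mathcal A$ of size $A$. Let $\mathcal Z=\mathcal S\times\mathcal A$. The transitions $P_h$ are unknown. The initial distribution $d_1$ and the rewards $r_h\ge0$ are known. We put $R_h=\sum_{j\ge h}\sup r_j$ and assume $R_1\le1$.

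Policies are deterministic and Markov. A policy $\pi$ has value $J(\pi)$ and occupancy $d_h^\pi$ on $\mathcal Z$, with state marginal $d_h^\pi(s)$. We write $P_hv(z)=\sum_{s'}P_h(s'|z)v(s')$ and let $\pi^\star$ be an optimal policy. The regret $\mathcal R(T)$ is the total suboptimality of the behavior in the first $T$ episodes.

### 3.1 STRUCTURAL ASSUMPTIONS

**Definition 3.1.** *(Low-rank MDP [Agarwal et al., 2020a]) The MDP has rank $d$ if $P_h(s'|z)=\langle\phi_h^\star(z),\mu_h^\star(s')\rangle$ for maps into $\mathbb R^d$ that satisfy $\|\phi_h^\star(z)\|_2\le1$ and $\|\sum_s\mu_h^\star(s)v(s)\|_2\le\sqrt d$ for all $v:\mathcal S\to[0,1]$.*

**Assumption 3.1.** *(Realizability) The learner knows $d$ and classes $\mathcal G_h\subseteq[0,1]^{\mathcal Z}$ such that $P_hv\in\mathcal G_h$ for all $v:\mathcal S\to[0,1]$.*

Any feature class $\Phi_h\ni\phi_h^\star$ of maps into the unit ball *induces* such a class: take the functions $\langle\phi,\theta\rangle$ with $\phi\in\Phi_h$ and $\|\theta\|_2\le\sqrt d$, clipped to $[0,1]$. There is no restriction on size. In particular, $\mathcal G_h=[0,1]^{\mathcal Z}$ is allowed, and corresponds to having no class.

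### 3.2 INSTANCE-DEPENDENT PROPERTIES

**Definition 3.2.** *(Entropy on a sample) For a finite collection $X$ of points, $\mathrm{Ent}_{h,\gamma}(X)$ is the logarithm of the smallest number of cells in a partition of $\mathcal G_h$ such that functions in one cell differ by at most $\gamma$ at every point of $X$.*

This quantity increases with $X$, decreases with $\gamma$, and vanishes on the empty set. Common refinement and quantization give
$$\mathrm{Ent}(X\cup X')\le \mathrm{Ent}(X)+\mathrm{Ent}(X'),\qquad \mathrm{Ent}(X)\le|X|\log\lceil1/\gamma\rceil, \tag{1}$$
where $|X|$ counts distinct points.

**Definition 3.3.** *(Local rate) Let $X_h$ consist of $n$ independent draws from $d_h^\pi$. The local rate $\gamma_n(\pi)$ is the infimum of all $\gamma\in[n^{-1/2},1]$ for which there are sets $D_h\subseteq\mathcal Z$ with*
$$d_h^\pi(D_h)\ge1-\gamma\quad\text{and}\quad \mathbb E\,\mathrm{Ent}_{h,\gamma}(X_h\cap D_h)\le n\gamma^2\qquad\text{for all }h\in[H]. \tag{2}$$

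The local rate does not depend on how the class behaves at pairs that $\pi$ does not visit.

For the regret result only, we use two quantities of Sturm and Tschiatschek [2025]. The gap $\Delta_{\min}$ is the smallest positive value of $V_h^\star(s)-Q_h^\star(s,a)$, and $d^\star_{\min}$ is the smallest positive occupancy of any optimal policy.

## 4 INSTANCE-DEPENDENT BOUNDS

### 4.1 ALGORITHM

Given $n\ge16$ and $\delta\in(0,1)$, set
$$L=\lceil c_0\log(dHn/\delta)\rceil,\qquad m=Ln,\qquad t_{\max}=4dHL,\qquad C_0=2At_{\max},$$
where $c_0$ is a sufficiently large absolute constant.

**Algorithm 1** GATED-VI

```
1: for γ = 1/4, 1/8, ... while γ ≥ n^(-1/2) do
2:     initialize the list 𝓛 with one arbitrary policy
3:     for round t = 1, ..., t_max do
4:         for all h and all levels η = γ², 2γ², 4γ², ..., γ:
               build a gate K_{h,η} and a net N_{h,η}
5:         for all h: draw m transitions from ν_h and m pairs from ρ_h
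6:         compute the exploration policy by (4)
7:         compute the candidate policy by (5)
8:         append both policies to 𝓛
9: run every candidate for m episodes and return the empirically best
```

**Sampling** Choose a policy uniformly from the list $\mathcal L$. Let $\rho_h$ be the law of $(s_h,a_h)$ when its action at step $h$ is replaced by a uniform one. Let $\rho'_h$ be the law when this is done at both steps $h-1$ and $h$, with $\rho'_1=\rho_1$. These are the two sampling distributions of Uehara et al. [2022]. Put $\nu_h=(\rho_h+\rho_h')/2$. Every draw uses a separate episode.

**Gates (Line 4)** Fix $h$ and $\eta$. For a tuple $Z=(z_1,\dots,z_n)$, choose $I(Z)$ uniformly among the subsets $I\subseteq[n]$ that maximize
$$\eta|I|-\mathrm{Ent}_{h,\gamma}(Z_I). \tag{3}$$
Let $w(z_1;z_2,\dots,z_n)$ be the probability that $1\in I(Z)$. Draw $L$ blocks $Z^1,\dots,Z^L$ of $n-1$ pairs from $\nu_h$, and define the *gate*
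$$K_{h,\eta}=\Big\{z:\ \tfrac1L\textstyle\sum_{j=1}^L w(z;Z^j)\ge\tfrac12\Big\}.$$
Next, draw a sample $W$ of $m$ further pairs and take a smallest partition of $\mathcal G_h$ for $W\cap K_{h,\eta}$. The *net* $\mathcal N_{h,\eta}$ contains one function from each cell. All levels $\eta$ share these draws.

**Fitting (Line 5)** Let $(z_i,s_i')_{i\le m}$ be the transitions drawn at step $h$, and let $u_i$ be independent and uniform on $[0,1]$. For $\kappa\in(0,1/4]$, put $\sigma(a)=\kappa+(1-2\kappa)a$. A target $v:\mathcal S\to[0,1]$ defines labels $Y_i=\mathbb 1\{u_i\le\sigma(v(s_i'))\}$. We let $\mathrm{Fit}_{h,\eta}(v,\kappa)$ be the $g\in\mathcal N_{h,\eta}$ that maximizes the likelihood of the model $Y_i\sim\mathrm{Ber}(\sigma(g(z_i)))$ over the points $z_i\in K_{h,\eta}$. The empirical distribution of the draws from $\rho_h$ is denoted by $\hat\rho_h$.

**Exploration (Line 6)** We always write $V_h=\max_aQ_h(\cdot,a)$. For each $\ell<H$ and $b\in\mathcal N_{\ell,\gamma}$, compute
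$$\begin{gathered}Q_\ell=\mathbb 1_{K_{\ell,\gamma}}\,b,\qquad Q_h=\mathbb 1_{K_{h,\gamma}}\,\mathrm{Fit}_{h,\gamma}(V_{h+1},\gamma)\quad(h<\ell),\\ \mathrm{score}(\ell,b)=d_1[V_1]-6C_0\,\hat\rho_\ell[Q_\ell].\end{gathered} \tag{4}$$
The exploration policy is greedy for a pair $(\ell,b)$ of highest score, and arbitrary after step $\ell$. It seeks a reward on which the current list does poorly.

**Planning (Line 7)** Starting from $V_{H+1}=0$, compute
$$Q_h=\min\Big\{R_h,\ r_h+\max_\eta\ \mathbb 1_{K_{h,\eta}}\Big(\mathrm{Fit}_{h,\eta}(V_{h+1},\tfrac14)-\frac\eta\gamma\Big)_+\Big\}. \tag{5}$$
The candidate policy is greedy for these functions.

### 4.2 ANALYSIS

The first result says that the class is learnable inside a gate, and that the gate keeps most of any sub-population on which the class is simple.

**Lemma 4.1** (Gates)**.** *Let $\gamma\in[n^{-1/2},1]$ and $\eta\in[1/n,1]$. Build $(K,\mathcal N)$ as above from any distribution $\nu$ and any class $\mathcal G\subseteq[0,1]^{\mathcal Z}$. Then:*

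*(a) $\mathbb E\log|\mathcal N|\le3L\eta m$.*

*(b) The quantity $\beta=\sup_{g\in\mathcal G}\min_{g'\in\mathcal N}\nu(z\in K:|g(z)-g'(z)|>5\gamma)$ satisfies $\mathbb E\beta\le17L\eta$.*

*(c) Let $X$ consist of $n$ independent draws from a distribution $x$. For every set $D$ and every $C\ge1$,*
$$\mathbb E\,(x\wedge C\nu)(D\setminus K)\le\frac{2C\,\mathbb E\,\mathrm{Ent}(X\cap D)}{\eta n}.$$

Our main result follows.

**Theorem 4.1** (Learning at the local rate)**.** *Suppose that the MDP has rank $d$ and Assumption 3.1 holds. Algorithm 1 uses at most $20\,dH^2L^3n$ episodes. For every policy $\pi$, with probability at least $1-\delta$, its output satisfies*
$$J(\hat\pi)\ \ge\ J(\pi)-c\,dA^2H^5L^3\,\gamma_n(\pi),$$
*where $c$ is an absolute constant.*

The algorithm receives no information about $\pi$ or its rate. The choice $\pi=\pi^\star$ answers our question. If the optimal policy visits complicated states but a nearly optimal policy does not, the theorem can be applied to the latter.

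**Theorem 4.2** (Constant regret)**.** *Suppose that the MDP has known rank $d$, and that $\Delta_{\min},d^\star_{\min}>0$ are known. There is an algorithm that uses no representation class and, with probability at least $1-\delta$, satisfies*
$$\sup_T\mathcal R(T)=\tilde O\Big(\frac{d^3A^4H^{12}\,k}{(\Delta_{\min}d^\star_{\min})^2}\Big),\qquad k=\frac1{d^\star_{\min}}.$$
*Given finite classes $\Phi_h\ni\phi^\star_h$, the same bound holds with $k=d+\max_h\log|\Phi_h|$.*

**Remark 4.1.** *Low rank is needed only on average. Suppose that maps normalized as in Definition 3.1 satisfy*
$$\mathbb E_{z\sim d_h^\pi}\sup_{U\subseteq\mathcal S}\Big|P_h(U|z)-\sum_{s\in U}\langle\phi_h^\star(z),\mu_h^\star(s)\rangle\Big|\le\zeta\quad\text{for all }\pi,h.$$
*Under Assumption 3.1, Theorem 4.1 then holds with $\max\{\gamma_n(\pi),2dL\zeta\}$ in place of $\gamma_n(\pi)$. Hence the class-free part of Theorem 4.2 holds whenever $\zeta\le\Delta_{\min}d^\star_{\min}/\tilde O(d^2A^2H^5)$. Sturm and Tschiatschek [2025, Section 6.1] raise this case of misspecification on average.*

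### 4.3 TECHNICAL CHALLENGES

A learner that is optimistic at every unfamiliar state can remain in an unlearnable region forever. A learner that is pessimistic there never explores. We are pessimistic at the unfamiliar state, and look for missing coverage one step earlier. There, the probability of entering a poorly covered set is a member of $\mathcal G_h$, and can be approximated inside a gate.

The main difficulty lies in the gates. Rule (3) selects a simple subset of one sample, but fresh points that pass the rule one at a time need not form a simple set. We show that they can be covered by a few selected subsets of a slightly larger sample.

Finally, a single gate would lose in the exponent of the rate. Estimating values to accuracy $\gamma$ calls for level $\gamma^2$, whereas discarding only a fraction of order $\gamma$ calls for level $\gamma$. Planning therefore uses all intermediate levels. Exploration needs only multiplicative accuracy, for which level $\gamma$ suffices.

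## 5 MORE ON THE LOCAL RATE

**Lemma 5.1** (Examples)**.** *Suppose that one of the following conditions holds at every step $h$.*

*(1) $\mathcal G_h$ is arbitrary, and some $k$ states have probability at least $1-\tau$ under $d_h^\pi$. Then $\gamma_n(\pi)\le\tau+\sqrt{k\log(n)/n}$.*

*(2) $\mathcal G_h$ is induced by a class $\Phi_h$ with at most $M$ distinct restrictions to the support of $d_h^\pi$. Then $\gamma_n(\pi)=\tilde O(\sqrt{(d+\log M)/n})$.*

*(3) $\mathcal S$ is a metric space, and $\mathcal G_h$ is induced by all features that are 1-Lipschitz in the state. For some $B\ge1$ and every $u\le1$, the states visited by $\pi$ can be covered by $(B/u)^p$ sets of diameter at most $u$. Then $\gamma_n(\pi)=\tilde O(B\sqrt d\,(A/n)^{1/(p+2)})$.*

*(4) $\mathcal G_h$ consists of the $[0,1]$-valued linear functions of a fixed embedding $\psi_h$ of any dimension, and the embeddings of the pairs visited by $\pi$ span $k\ge1$ dimensions. Then $\gamma_n(\pi)=\tilde O(\sqrt{k/n})$.*

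In cases (1), (3) and (4), the uniform covering numbers can be infinite, even on the reachable states. Some bound on the rank is necessary: a deterministic binary tree with one rewarding leaf has $k=1$ in case (1) and requires $2^{\Omega(H)}$ episodes.

Next, we show that the dependence on the local rate is tight. A class $\mathcal F\subseteq[0,1]^{\mathcal S}$ defines rank-two features $\phi_f(s,a)=(a\,p_f(s),\,1-a\,p_f(s))$, where $a\in\{0,1\}$ and $p_f=(1+2f)/4$.

**Theorem 5.1** (Tightness for every convex class)**.** *Let $\mathcal F$ be convex, $n\ge16$ and $\gamma\in[n^{-1/2},1/4]$. Suppose that $\mathcal F$ has entropy greater than $n\gamma^2$, at resolution $\gamma$, on some $n$ states. Then there is a family of two-step MDPs, with first-step features in $\{\phi_f:f\in\mathcal F\}$ and $\gamma_n(\pi^\star)\le\gamma\sqrt{2\log n}$, with the following property. Every learner that uses at most $c'n/\log^2n$ episodes has expected suboptimality at least $\gamma/128$ on some member. Here $c'>0$ is an absolute constant.*

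One might hope to measure the class on average under $d_h^{\pi^\star}$ instead of on a sample. Sturm and Tschiatschek [2025] call a representation *$\alpha^\star$-approximate at level $\alpha$* if its expected total variation error under each $d_h^{\pi^\star}$ is at most $\alpha$. This notion alone gives no polynomial guarantee.

**Theorem 5.2** (Accuracy on average is insufficient)**.** *For every $\alpha\in(0,1)$ and $H\ge5$, there is a family of rank-two MDPs with two actions and $\Delta_{\min}\ge3/4$, together with a finite realizable feature class, such that in every member:*

- *the features visited by $\pi^\star$ span $\mathbb R^2$ at every step, so UniSOFT holds;*
- *one fixed, known representation is $\alpha^\star$-approximate at level $\alpha$;*
- *the induced class $\mathcal G_h$ has an $\alpha$-cover in $L_1(d_h^{\pi^\star})$ by $\lceil1/\alpha\rceil$ constant functions;*
- *$\pi^\star$ is one of the $2^{H-1}$ fixed action sequences.*

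*Yet every learner that uses fewer than $2^{H-4}$ episodes has expected suboptimality at least $1/2$ on some member.*

## 6 DISCUSSION

### 6.1 COMPARISON WITH THE LITERATURE

Table 1: What each guarantee pays for.

| Work | Input | Complexity term |
|---|---|---|
| Uehara et al. [2022] | finite model class | its log-cardinality |
| Mhammedi et al. [2023] | finite feature class | its log-cardinality |
| Sturm and Tschiatschek [2025] | finite model class with UniSOFT members | its log-cardinality and a spectral constant |
| Chen et al. [2024] | no class, no rank assumption | number of reachable states |
| GATED-VI (this work) | any class, or none | entropy on a sample from $\pi^\star$ |

**UniSREP-UCB+ [Sturm and Tschiatschek, 2025]** Theorem 4.2 assumes the same knowledge of $\Delta_{\min}$ and $d^\star_{\min}$ as their constant regret theorem. It needs no class, no spectral condition and no unique optimal policy. Their bound scales with $(\Delta_{\min}d^\star_{\min})^{-8}$, and ours with $\Delta_{\min}^{-2}(d^\star_{\min})^{-3}$.

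**Good Representations** UniSOFT asks that the optimal features span as much as possible, so that optimal play also explores. Lemma 5.1(4) shows that for the cost of representation learning, a small span is the favorable case.

### 6.2 LIMITATIONS

**Computation** Our results are statistical. Rule (3) and the search in (4) are not efficient in general.

**Parameter Dependence** We have not optimized the powers of $d$, $A$ and $H$. For a small finite class, existing bounds are better in these parameters. We do not claim that Theorem 4.2 is optimal.

**Regret Without a Gap** If $\gamma_n(\pi^\star)=\tilde O(\sqrt{k/n})$, committing to the output of Algorithm 1 gives regret of order $T^{2/3}$. We do not obtain $\sqrt T$.

## 7 CONCLUSION & FUTURE WORK

In a low-rank MDP, a realizable class can be enlarged at no statistical cost, as long as it does not become richer on the pairs that the optimal policy visits. Two questions remain open: whether a local $\sqrt T$ regret bound holds for general classes, and which classes admit efficiently computable gates.

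---

# Supplementary Material

Section A analyzes the gates and Section B the fitted functions. Section C proves Theorems 4.1 and 4.2, and Section D proves the results of Section 5. Section E states the auxiliary facts that we use.

## A GATES

*Proof of Lemma 4.1.* Let $q(z)=\mathbb E\,w(z;Z^1)$. Compare a maximizer $I$ of (3) with $\emptyset$ and with $I\cup M$. By subadditivity,
$$\mathrm{Ent}(Z_I)\le\eta n,\qquad \eta\,|M\setminus I|\le\mathrm{Ent}(Z_M)\quad\text{for every }M\subseteq[n]. \tag{6}$$

**Part 1: proof of (c).** Let $y=(x\wedge C\nu)\mathbb 1_D$. Draw $Z\sim\nu^n$, and put each index $i$ into $M$ independently with probability $y(z_i)/(C\nu(z_i))$. The selection rule is symmetric in the indices, so
$$\mathbb E|M\setminus I(Z)|=\frac nC\,y[1-q].$$
Each index contributes the point $z$ to $Z_M$ with probability $y(z)/C\le x(z)\mathbb 1_D(z)$. Thus $Z_M$ has the law of a thinning of $X\cap D$, and $\mathbb E\,\mathrm{Ent}(Z_M)\le\mathbb E\,\mathrm{Ent}(X\cap D)$. By (6),
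$$y[1-q]\le \frac{C\,\mathbb E\,\mathrm{Ent}(X\cap D)}{\eta n}.$$
Markov's inequality gives $\Pr(z\notin K)\le2(1-q(z))$, and (c) follows.

**Part 2: fresh points in the gate have small entropy.** Let $\bar W=(W,W')$, where $W'$ is an independent copy of $W$. We claim that
$$\Pr\big(\mathrm{Ent}(\bar W\cap K)>2L\eta m\big)\le\frac1{4n}. \tag{7}$$

For $i\in[2m]$, let $\bar w_i$ be the average of $w(\bar W_i;\bar W_F)$ over all sets $F\subseteq[2m]\setminus\{i\}$ of size $n-1$. Given $\bar W_i$, this is a U-statistic with mean $q(\bar W_i)$. Since $\lfloor(2m-1)/(n-1)\rfloor\ge2L$, Lemma E.1 gives
$$\Pr\big(\bar w_i<q(\bar W_i)-1/8\big)\le e^{-L/16}.$$
If $q(z)<1/4$, Hoeffding's inequality gives $\Pr(z\in K)\le e^{-L/8}$. Hence, outside an event of probability at most $4me^{-L/16}\le1/(4n)$, every $i$ with $\bar W_i\in K$ has $\bar w_i\ge1/8$.

Fix such an outcome. Partition $[2m]$ uniformly at random into $2L$ blocks of size $n$, and apply the selection rule in each block. Index $i$ is selected with probability exactly $\bar w_i$. Repeat this $L$ times independently. Since $2m(7/8)^L<1$, there is a realization in which every index with $\bar W_i\in K$ is selected at least once.

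Therefore $\bar W\cap K$ is covered by $2L^2$ selected sets. Each has entropy at most $\eta n$ by (6), and subadditivity proves (7).

**Part 3: proof of (a) and (b).** We have $\log|\mathcal N|=\mathrm{Ent}(W\cap K)$, which never exceeds $mL$ by (1). Together with (7) and $\eta\ge1/n$, this gives (a).

For (b) we use double sampling. Suppose $\beta>16L\eta$. Then some $g,g'\in\mathcal G$ differ by at most $\gamma$ on $W\cap K$, and by more than $5\gamma$ on a subset of $K$ of mass greater than $16L\eta$. Since $\eta m\ge L$, Chebyshev's inequality shows that $W'$ hits this subset at least $8L\eta m$ times with conditional probability at least $1/2$.

Take a smallest partition for $\bar W\cap K$, with fixed representatives, and let $\tilde g,\tilde g'$ represent $g,g'$. The set $\{z\in K:|\tilde g-\tilde g'|>3\gamma\}$ is then missed by $W$ and hit at least $8L\eta m$ times by $W'$.

Condition on $K$ and on the unordered pairs $\{W_i,W_i'\}$. This fixes the representatives. For each pair of them, the event just described has probability at most $2^{-8L\eta m}$ under the random ordering of the pairs. With (7),
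$$\Pr(\beta>16L\eta)\le2\Big(\frac1{4n}+e^{4L\eta m}\,2^{-8L\eta m}\Big)\le\frac1n\le\eta.$$
Since $\beta\le1$, (b) follows. □

## B FITTING INSIDE THE GATES

Fix $\gamma$ and a round. All expectations are conditional on earlier rounds. We abbreviate $K_h=K_{h,\gamma}$ and $\mathcal N_h=\mathcal N_{h,\gamma}$. Every target fitted at step $h$ in (4) belongs to the finite set
$$\mathcal V_{h+1}=\Big\{\max_a\,(\mathbb 1_{K_{h+1}}g)(\cdot,a):\ g\in\mathcal N_{h+1}\Big\}.$$

**Lemma B.1.** *(Additive accuracy) For the target $V_{h+1}$ in (5) and every level $\eta$,*
$$\mathbb E\,\nu_h\Big[\mathbb 1_{K_{h,\eta}}\big(\mathrm{Fit}_{h,\eta}(V_{h+1},\tfrac14)-P_hV_{h+1}\big)^2\Big]\lesssim L\eta.$$

**Lemma B.2.** *(Multiplicative accuracy) For each $h<H$ there is a random variable $\xi_h\ge\gamma$ with $\mathbb E\xi_h\lesssim HL^2\gamma$ and the following properties.*

*(i) For every $g\in\mathcal G_h$, some $b\in\mathcal N_h$ has $\nu_h[\mathbb 1_{K_h}|g-b|]\le\xi_h$.*

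*(ii) For every $f=\mathbb 1_{K_h}b$ with $b\in\mathcal N_h$, we have $\rho_h[f]\le2\hat\rho_h[f]+\xi_h$ and $\hat\rho_h[f]\le2\rho_h[f]+\xi_h$.*

*(iii) For every $v\in\mathcal V_{h+1}$ and $\hat g=\mathrm{Fit}_{h,\gamma}(v,\gamma)$, there is $e:\mathcal Z\to[0,1]$ with $\nu_h[e]\le\xi_h$ such that, on $K_h$,*
$$\hat g\le(1+\tfrac1H)P_hv+e\qquad\text{and}\qquad P_hv\le(1+\tfrac1H)\hat g+e.$$

*Proof of both lemmas.* We start with the standard likelihood argument. Condition on a gate $K$, its net $\mathcal N$ and a finite set $\mathcal V$ of targets, all independent of the transitions and the variables $u_i$ of step $h$. For a target $v$, the label $Y_i$ given $z_i$ is Bernoulli with mean $\sigma(P_hv(z_i))$.

Let $\Lambda_i(g,v)$ be the logarithm of the true probability of $Y_i$ divided by its probability under $\sigma(g(z_i))$. Set it to zero if $z_i\notin K$. Define
$$\mathsf D(g,v)=\nu_h\Big[\mathbb 1_K\big(\sqrt{\sigma(g)}-\sqrt{\sigma(P_hv)}\big)^2\Big].$$
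The Hellinger affinity satisfies $\mathbb E e^{-\Lambda_i/2}\le1-\mathsf D/2\le e^{-\mathsf D/2}$. By Lemma E.2,
$$\mathbb E\max_{g,v}\Big(m\,\mathsf D(g,v)-\sum_i\Lambda_i(g,v)\Big)\le2\log(|\mathcal N||\mathcal V|).$$
Let $g_v\in\mathcal N$ approximate $P_hv\in\mathcal G_h$ as in Lemma 4.1(b). The fit $\hat g_v$ minimizes $\sum_i\Lambda_i(\cdot,v)$, so
$$m\,\mathbb E\max_v\mathsf D(\hat g_v,v)\le2\log(|\mathcal N||\mathcal V|)+\mathbb E\max_v\sum_i\Lambda_i(g_v,v). \tag{8}$$

For Lemma B.1, take $\mathcal V=\{V_{h+1}\}$, which depends only on the data of later steps. All Bernoulli means lie in $[1/4,3/4]$. Hence $\mathsf D(g,v)$ and $\mathbb E\Lambda_i(g,v)$ are both within constant factors of $\nu_h[\mathbb 1_K(g-P_hv)^2]$. At $g=g_v$, this is at most $25\gamma^2+\beta$. The claim follows from (8), Lemma 4.1(a,b) and $\gamma^2\le\eta$.

For Lemma B.2, take $\mathcal V=\mathcal V_{h+1}$ and $\kappa=\eta=\gamma$. Property (i) holds with the bound $\beta'=5\gamma+\beta$, and $\mathbb E\beta'\lesssim L\gamma$.

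For $\gamma\le b<a\le1$ we have $\log(a/b)\le L$ and
$$a\log(a/b)=(a-b)\log(a/b)+b\log(a/b)\le2L(a-b).$$
Thus $(\Lambda_i(g_v,v))_+$ is at most $L$ and has mean at most $2L\beta'$. Since $e^u\le1+2u$ on $[0,1]$, we get $\mathbb E e^{\Lambda_i(g_v,v)/L}\le e^{4\beta'}$. By Lemma E.2, the last term of (8) is at most $L\log|\mathcal V|+4Lm\beta'$. Averaging over the gates and nets with Lemma 4.1 yields
$$\mathbb E\max_v\mathsf D(\hat g_v,v)\lesssim L^2\gamma.$$
For all $a,b\in[0,1]$ we have $a\le(1+1/H)b+2H(\sqrt a-\sqrt b)^2$ and $|\sigma(a)-a|\le\gamma$. So the inequalities in (iii) hold with
$$e=\mathbb 1_K\min\Big\{1,\ 3\gamma+2H\big(\sqrt{\sigma(\hat g_v)}-\sqrt{\sigma(P_hv)}\big)^2\Big\},$$
and $\mathbb E\max_v\nu_h[e]\lesssim HL^2\gamma$.

Finally, a variable $f\in[0,1]$ satisfies $\mathbb Ee^{f/2}\le e^{\mathbb Ef}$ and $\mathbb Ee^{-f}\le e^{-\mathbb Ef/2}$. By Lemma E.2, the smallest nonnegative slack for which (ii) holds has mean at most $2\log(2|\mathcal N_h|+1)/m$ given the net. Its overall mean is $\lesssim L\gamma$. Let $\xi_h$ be the sum of the three bounds. □

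## C LEARNING AT THE LOCAL RATE

Fix the comparator $\pi$. If $\gamma_n(\pi)\ge1/8$, Theorem 4.1 is trivial. Otherwise, the algorithm tries some $\gamma\in(\gamma_n(\pi),2\gamma_n(\pi)]$. Condition (2) is monotone in $\gamma$, so it holds for this value. We analyze the corresponding run. For Remark 4.1, make the same choice with $\max\{\gamma_n(\pi),2dL\zeta\}$ in place of $\gamma_n(\pi)$. The exact case is $\zeta=0$.

Call a policy $\pi'$ *familiar* in a round if, for the list at the start of that round,
$$\sum_s\Big(d_h^{\pi'}(s)-\sum_{\pi''\in\mathcal L}d_h^{\pi''}(s)\Big)_+\le\gamma\qquad\text{for all }h.$$
Since $|\mathcal L|\le2t_{\max}$, a familiar policy satisfies, for every $f:\mathcal Z\to[0,1]$,
$$d_h^{\pi'}[f]\le C_0\,\rho_h[f]+\gamma\le2C_0\,\nu_h[f]+\gamma. \tag{9}$$

The next lemma is an elliptical potential argument. It is the only place where the rank is used.

**Lemma C.1.** *Fewer than $dHL$ rounds produce a policy that is not familiar.*

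*Proof.* Familiarity cannot fail at $h=1$. Suppose that it fails at some fixed $h\ge2$ in $dL$ different rounds, for policies $\pi_1,\dots,\pi_{dL}$ in chronological order. Then there are sets $U_i$ with
$$d_h^{\pi_i}(U_i)>\gamma+\sum_{j<i}d_h^{\pi_j}(U_i).$$
Put $a_i=d_{h-1}^{\pi_i}[\phi^\star_{h-1}]$, $\theta_i=\sum_{s\in U_i}\mu^\star_{h-1}(s)$ and $\Sigma_i=\frac{\gamma^2}{4d}\mathrm{Id}+\sum_{j<i}a_ja_j^\top$. We have $|d_h^{\pi_j}(U_i)-\langle a_j,\theta_i\rangle|\le\zeta$ and $dL\zeta\le\gamma/2$. Hence
$$\langle a_i,\theta_i\rangle>\frac\gamma2+\sum_{j<i}|\langle a_j,\theta_i\rangle|\ge\|\theta_i\|_{\Sigma_i}.$$
By Cauchy–Schwarz, $\|a_i\|_{\Sigma_i^{-1}}>1$, so $\det\Sigma_{i+1}>2\det\Sigma_i$. Bounding the final determinant through the trace gives $2^{dL}\le(1+4dL/\gamma^2)^d\le(1+4dLn)^d$. This is false for large $c_0$. Summing over $h$ finishes the proof. □

Fix a round. Put $C=144AC_0$ and $\xi=\sum_{h<H}\xi_h$, and let $y_h=d_h^\pi\wedge C\nu_h$ be the part of the comparator that the data cover. The measures $y_h$ are determined by earlier rounds. Lemma 4.1(c) and (2) give
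$$y_h(D_h^c)\le\gamma,\qquad\mathbb E\,y_h(D_h\setminus K_{h,\eta})\le\frac{2C\gamma^2}\eta. \tag{10}$$

**Lemma C.2.** *(Coverage) If the exploration policy is familiar, then for every $h$,*
$$1-y_h(\mathcal Z)\le12HC\xi+\sum_{j=1}^Hy_j(K_j^c).$$

*Proof.* **All scores are small.** Let $(\ell,b)$ have the highest score, and let $\pi'$ be its greedy policy. For $h<\ell$, the function $Q_h$ vanishes outside $K_h$, so Lemma B.2(iii) gives
$$d_h^{\pi'}[Q_h]\le(1+\tfrac1H)\,d_{h+1}^{\pi'}[Q_{h+1}]+d_h^{\pi'}[e].$$
Unroll this recursion, using $(1+1/H)^H\le3$, inequality (9) and Lemma B.2(ii):
$$d_1[V_1]\le3\big(2C_0\hat\rho_\ell[Q_\ell]+C_0\xi_\ell+\gamma\big)+3\sum_{h<\ell}(2C_0\xi_h+\gamma).$$
Since $\gamma\le\xi_h$, every score is at most $9C_0\xi$.

**Poor coverage gives a large score.** Run $\pi$, and stop when it reaches a poorly covered state or leaves a gate. Formally, let $x_1=d_1$ and define recursively
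$$\begin{aligned}U_h&=\{s:\ x_h(s)>72C_0\,\rho'_h(s)\},\\ \bar d_h(s,a)&=x_h(s)\,\mathbb 1\{a=\pi_h(s),\ s\notin U_h,\ (s,a)\in K_h\},\\ x_{h+1}(s')&=\bar d_h[P_h(s'|\cdot)].\end{aligned}$$
Note that $U_1=\emptyset$. Outside $U_h$ we have $x_h(s)\le72C_0A\,\rho'_h(s,a)\le C\nu_h(s,a)$ for every $a$. Thus $\bar d_h\le y_h$, and the mass lost at step $h$ is at most $x_h(U_h)+y_h(K_h^c)$. It remains to prove that $u:=x_{\ell+1}(U_{\ell+1})\le12C\xi$ for each $\ell<H$.

Let $g=P_\ell\mathbb 1_{U_{\ell+1}}\in\mathcal G_\ell$. Then
$$\bar d_\ell[g]=u,\qquad\rho_\ell[g]=\rho'_{\ell+1}(U_{\ell+1})\le\frac u{72C_0}.$$
Choose $b$ for $g$ by Lemma B.2(i), and consider the functions (4) for $(\ell,b)$. By Lemma B.2(ii) and $\rho_\ell\le2\nu_\ell$,
$$6C_0\,\hat\rho_\ell[Q_\ell]\le u/6+30C_0\xi.$$
The measure $\bar d_h$ is supported on $K_h$ and bounded by $C\nu_h$. Hence $u\le\bar d_\ell[Q_\ell]+C\xi_\ell$, and for $h<\ell$, Lemma B.2(iii) gives
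$$\bar d_{h+1}[Q_{h+1}]\le\bar d_h[P_hV_{h+1}]\le(1+\tfrac1H)\,\bar d_h[Q_h]+C\xi_h.$$
It follows that $u\le3d_1[V_1]+3C\xi$. Therefore $\mathrm{score}(\ell,b)\ge u/6-(C+30C_0)\xi$. Comparing with the upper bound on all scores gives $u\le6(C+39C_0)\xi\le12C\xi$. □

**Lemma C.3.** *(One round) There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\lesssim CH^4L^2\gamma$ and the following property. If both policies of the round are familiar, its candidate $\pi^c$ satisfies $J(\pi)-J(\pi^c)\le\Xi$.*

*Proof.* Let $Q_h,V_h$ be as in (5), and put $\epsilon_{h,\eta}=\mathbb 1_{K_{h,\eta}}|\mathrm{Fit}_{h,\eta}(V_{h+1},\frac14)-P_hV_{h+1}|$. Define
$$f_h=\min\Big\{1,\sum_\eta\frac{\gamma\,\epsilon_{h,\eta}^2}{\eta}\Big\},\qquad p_h(z)=\min\Big(\{1\}\cup\Big\{\frac\eta\gamma:\ z\in K_{h,\eta}\Big\}\Big).$$
We have $\epsilon_{h,\eta}\le\eta/\gamma+\gamma\epsilon_{h,\eta}^2/\eta$, and both $Q_h$ and $r_h+P_hV_{h+1}$ lie in $[0,R_h]$. Hence
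$$-f_h\ \le\ r_h+P_hV_{h+1}-Q_h\ \le\ \min\{1,\ 2p_h+f_h\}. \tag{11}$$

There are at most $L$ levels, so Lemma B.1 gives $\mathbb E\,\nu_h[f_h]\lesssim L^2\gamma$. If $p_h(z)>\gamma$, then $z$ lies outside the gate of some level $\eta$ with $p_h(z)\le2\eta/\gamma$. Thus $p_h\le\gamma+\sum_\eta(2\eta/\gamma)\mathbb 1_{K_{h,\eta}^c}$. We use this on $D_h$, and $p_h\le1$ elsewhere. By (10),
$$\mathbb E\,y_h[p_h]\le2\gamma+\sum_\eta\frac{2\eta}\gamma\cdot\frac{2C\gamma^2}\eta\lesssim LC\gamma.$$

Now telescope (11) along each of the two policies. For the greedy and familiar policy $\pi^c$, inequality (9) gives
$$d_1[V_1]-J(\pi^c)\le\sum_hd_h^{\pi^c}[f_h]\le\sum_h\big(2C_0\nu_h[f_h]+\gamma\big).$$
For $\pi$, we use $V_h\ge Q_h$ and split $d_h^\pi$ into $y_h$ and the remainder:
$$J(\pi)-d_1[V_1]\le\sum_h\big(1-y_h(\mathcal Z)+2y_h[p_h]+C\nu_h[f_h]\big).$$
By Lemma C.2, the sum of these two bounds is at most
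$$\Xi=12H^2C\xi+H\gamma+\sum_h\big(H\,y_h(K_h^c)+2y_h[p_h]+2C\nu_h[f_h]\big).$$
Lemma B.2 gives $\mathbb E\xi\lesssim H^2L^2\gamma$, and (10) gives $\mathbb E\,y_h(K_h^c)\le3C\gamma$. The bound on $\mathbb E\,\Xi$ follows. □

*Proof of Theorem 4.1 and Remark 4.1.* Call a round *accurate* if $\Xi$ is at most four times the bound on its mean in Lemma C.3. Given the past, a round is accurate with probability at least $3/4$. By the Azuma–Hoeffding inequality, at least $t_{\max}/2=2dHL$ rounds are accurate, with probability at least $1-e^{-t_{\max}/8}\ge1-\delta/2$.

By Lemma C.1, both policies are familiar in one of these rounds. Since $C=1152\,dA^2HL$, its candidate satisfies
$$J(\pi)-J(\pi^c)\lesssim dA^2H^5L^3\gamma.$$
There are at most $4dHL^2$ candidates in total. By Hoeffding's inequality, Line 9 estimates all their values within $n^{-1/2}\le\gamma$, except with probability $8dHL^2e^{-2L}\le\delta/2$. The final selection therefore loses at most $2\gamma$.

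A round uses at most $4Hm$ episodes, and there are at most $4dHL^2$ rounds. Including Line 9, the total is at most $20\,dH^2L^3n$. □

*Proof of Theorem 4.2.* Every suboptimal policy $\pi$ loses at least $\Delta_{\min}d^\star_{\min}$ [cf. Sturm and Tschiatschek, 2025, Lemma D.1]. Indeed, consider the first step at which $\pi$ takes an action of positive gap with positive probability. Following $\pi$ before this step and acting optimally from then on is an optimal policy. So the state in question has probability at least $d^\star_{\min}$.

Take $\mathcal G_h=[0,1]^{\mathcal Z}$, or the class induced by $\Phi_h$. An optimal policy visits at most $1/d^\star_{\min}$ states per step, so Lemma 5.1(1,2) gives $\gamma_n(\pi^\star)=\tilde O(\sqrt{k/n})$. Choose $n=\tilde O(kd^2A^4H^{10}/(\Delta_{\min}d^\star_{\min})^2)$ so that the error in Theorem 4.1 is below $\Delta_{\min}d^\star_{\min}$. Run Algorithm 1 and then play its output forever. With probability at least $1-\delta$ the output is optimal, and the regret is at most the number of episodes used. □

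## D EXAMPLES AND LOWER BOUNDS

*Proof of Lemma 5.1.* In each case we bound the entropy and solve (2).

(1) Let $D_h$ consist of the $k$ states with their actions under $\pi$. By (1), the entropy is at most $k\log n$.

(2) Partition by the restriction of $\phi$ and by a $\gamma/2$-cover of the ball of parameters $\theta$. The entropy is at most $\log M+d\log(1+4\sqrt d/\gamma)$.

(3) Each $g(\cdot,a)$ is $\sqrt d$-Lipschitz. Cover the visited states by sets of diameter $\gamma/(3\sqrt d)$. Quantize $g$ into intervals of length $\gamma/3$ at one state per set, for each action. The entropy is at most $A(3B\sqrt d/\gamma)^p\log\lceil3/\gamma\rceil$.

(4) The restrictions to a sample lie in the sup-norm unit ball of a space of dimension at most $k$. By a volume argument, the entropy is at most $k\log(1+4/\gamma)$. □

*Proof of Theorem 5.1.* By Lemma E.3, $\mathcal F$ shatters some $k=\lceil n\gamma^2/(c_1\log^2n)\rceil$ states $s_1,\dots,s_k$ at margin $\gamma/8$, with thresholds $t_1,\dots,t_k$. The convex hull of the $2^k$ witnessing vectors contains the cube $t+[-\gamma/8,\gamma/8]^k$, because its support function is at least that of the cube in every direction. By convexity, for each $\omega\in\{\pm1\}^k$, some $f_\omega\in\mathcal F$ has $f_\omega(s_i)=t_i+\omega_i\gamma/8$ for all $i$.

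Let $d_1$ be uniform on these states. Action 1 leads to a winning state with probability $p_{f_\omega}(s_i)$, and otherwise to a losing state. The winning state pays $1/2$. Action 0 pays $(1+2t_i)/8$ and leads to the losing state. All other rewards are zero. The better action at $s_i$ is determined by $\omega_i$, and the gap is $\gamma/32$. At most $\max\{k,2\}\le2n\gamma^2$ states occur per step, so Lemma 5.1(1) gives the stated local rate.

We finish with Assouad's argument. Flipping $\omega_i$ changes one Bernoulli mean in $[1/4,3/4]$ by $\gamma/8$. Over $N$ episodes, the resulting KL divergence is at most $(N/k)\gamma^2/12$. This is at most $1/2$ when $N\le6n/(c_1\log^2n)$. By Pinsker's inequality, under a uniform $\omega$ the output errs at $s_i$ with probability at least $1/4$. Its expected suboptimality is thus at least $\gamma/128$. □

*Proof of Theorem 5.2.* We use a combination lock with a hidden decoder, as in Sekhari et al. [2021] and Krishnamurthy et al. [2025]. Here the bad states form a small part of the optimal policy's support.

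Let $\lambda=1/\lceil4H/\alpha\rceil$ and $\mathcal S=[N]$, where $\lambda N$ is a large integer. A member of the family is given by a key $a^\star\in\{0,1\}^{H-1}$ and sets $B_1,\dots,B_{H-1}$ of size $\lambda N$. The initial state is uniform. For $h<H$, call $(s,a)$ *good* if $s\notin B_h$ and $a=a_h^\star$. Good pairs have feature $(1,0)$, and all others have feature $(0,1)$. The class $\Phi_h$ contains all maps of this form.

For $h\le H-2$, a good pair leads to a uniform state of $[N]$, and any other pair to a uniform state of $B_{h+1}$. At step $H-1$, a good pair leads to the winning state 1, and any other pair to the losing state 2. At step $H$, state 1 has feature $(1,0)$, pays 1 and leads to itself. The remaining states have feature $(0,1)$ and lead to state 2. There are no other rewards.

Playing the key is optimal. It meets a pair that is not good with probability at most $H\lambda\le\alpha/4$. Hence $J(\pi^\star)\ge3/4$ and $\Delta_{\min}\ge3/4$. Both features occur under $\pi^\star$ at every step. The model that treats every pair as good is the same for all members, and its expected error under $d_h^{\pi^\star}$ is at most $\alpha/4$.

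For $h<H$, any set of $\lambda N$ states has probability at most $H\lambda$ under $d_h^{\pi^\star}$. So at every step, each $g\in\mathcal G_h$ is constant outside a set of mass at most $\alpha/4$. This gives the stated cover.

For the lower bound, let $T=2^{H-4}$ and run the learner's output as episode $T$. Draw the key uniformly. Let $B_h$ be the image of $[\lambda N]$ under an independent uniform permutation, and call the preimage of a state its latent index.

At a step $h<H$, the latent index repeats an earlier one of that step with conditional probability at most $T/(\lambda N)$. If it does not, the observed state is uniform among the states not yet observed at that step. Until an index repeats or the entire key is played, the interaction can therefore be coupled with one that shows fresh random states and always ends in the losing state. That interaction is independent of the key. So the key is played within $T$ episodes with probability at most
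$$T2^{-(H-1)}+\frac{HT^2}{\lambda N}\le\frac14$$
for large $N$. Winning requires the key. The output thus has expected value at most $1/4$ on average over the family, while $J(\pi^\star)\ge3/4$. □

## E AUXILIARY RESULTS

**Lemma E.1** ([Hoeffding, 1963, Section 5])**.** *Let $U$ be the average of a symmetric $[0,1]$-valued function of $r$ arguments over all $r$-subsets of $N$ i.i.d. points. Then $\Pr(U\le\mathbb EU-u)\le\exp(-2\lfloor N/r\rfloor u^2)$ for all $u>0$.*

**Lemma E.2.** *If $\mathbb Ee^{Y_i}\le1$ for all $i\in[M]$, then $\mathbb E\max_iY_i\le\log M$.*

*Proof.* By Jensen's inequality, $\exp(\mathbb E\max_iY_i)\le\sum_i\mathbb Ee^{Y_i}\le M$. □

A class $\mathcal F$ *shatters* $s_1,\dots,s_k$ at margin $u$ if there are thresholds $t_i$ such that, for each $\omega\in\{\pm1\}^k$, some $f\in\mathcal F$ satisfies $\omega_i(f(s_i)-t_i)\ge u$ for all $i$.

**Lemma E.3** ([Alon et al., 1997])**.** *There is an absolute constant $c_1\ge1$ with the following property. Let $n\ge16$ and $\gamma\in[n^{-1/2},1]$. If a $[0,1]$-valued class shatters no more than $k$ points of an $n$-point set at margin $\gamma/8$, then its entropy on that set at resolution $\gamma$ is at most $c_1k\log^2n$.*
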